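\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nearly Linear Time Solvers for Binary and Multicomponent\\ Cahn--Hilliard Obstacle Problems with Constant Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

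\begin{document}
\maketitle

\begin{abstract}
Each step of the semi-implicit, piecewise linear finite element scheme for the Cahn--Hilliard equation with obstacle potential and constant mobility is a set-valued saddle point problem. We bound the cost of solving this whole nonsmooth problem, with no assumption on the active set. The mesh is any shape-regular triangulation, with $n$ nodes, of a fixed Lipschitz polyhedron of any dimension. The mass matrix is lumped, or else the mesh is quasi-uniform. Let $L\approx\log(1/h_{\min})$, which is $O(\log n)$ on quasi-uniform and algebraically graded meshes. A deterministic algorithm reduces the energy error by a factor $\delta$ in $O(nL^4\log^2(2/\delta))$ operations of exact arithmetic, uniformly in the interface parameter, the time step and the data. For a fixed number of components on the Gibbs simplex, with obstacle or logarithmic potential, energy error $\delta$ is reached in $O(nL^5\Lambda^3)$ operations, where $\Lambda$ is $L$ plus the logarithmic sizes of the parameters and of $1/\delta$. Both algorithms satisfy the pointwise constraints and conserve mass exactly. For the truncated linear systems, after elimination of the chemical potential, we obtain a preconditioner of linear cost with condition number $O(L^4)$ for every truncation. The method lifts the problem to a tree of overlapping cells. There one weighted Haar norm represents both the $H^1$ and the $H^{-1}$ part of the energy, and scalar obstacle problems can be solved exactly in two sweeps.
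\end{abstract}

\noindent\textbf{\textit{Subject Classification:}} 65K15, 65F08, 65N55, 35J86

\section{Introduction}
The Cahn--Hilliard equation \cite{CH} describes how a quenched mixture separates into its components. For a deep quench one uses the obstacle potential, which was analysed and discretized by Blowey and Elliott \cite{BE1,BE2}. With stiffness matrix $K$, mass matrix $M$, interface parameter $\epsilon$ and time step $\tau$, one step of the semi-implicit scheme from the state $u^0$ is the inclusion
\begin{equation}\label{eq:saddle}
\begin{pmatrix}\epsilon K+\partial I_{[-1,1]^n}&-M\\-M&-\tau K\end{pmatrix}
\begin{pmatrix}u\\w\end{pmatrix}\ni\begin{pmatrix}Mu^0\\-Mu^0\end{pmatrix}.
\end{equation}
Here $u$ is the order parameter, $w$ is the chemical potential and $I$ is an indicator function. The nodes at which $u=\pm1$ form the active set. This set is unknown, and during spinodal decomposition it can be very irregular.

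Solvers for \eqref{eq:saddle} include multigrid \cite{BN}, primal-dual active set methods \cite{BBG}, Moreau--Yosida regularization with block preconditioners \cite{BSB}, and the globally convergent Schur--Newton method of Gr\"aser and Kornhuber \cite{GK}, which was extended to several components in \cite{GKS}. Each Schur--Newton step solves a linear saddle point system from which the active nodes have been removed. Kumar \cite{Ku} studied preconditioners for these truncated systems, with the aim of a solver whose convergence does not depend on the mesh or on the parameters. Using the norms of Zulehner \cite{Zu}, he obtained uniform bounds for the untruncated system. He left open whether its inf-sup bound survives truncation, and named three dimensions and multicomponent models as the next tasks. A bound on the cost of a time step also needs control of the number of nonlinear iterations.

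For a smooth potential, a robust linear solver is analysed in \cite{BDS}. For the logarithmic potential, Zhu, Wu and Chen \cite{ZWC} recently proved a mesh-independent rate for a primal-dual iteration. They assume a small time step and uniform separation from the pure phases, which excludes an active set. Li, Liang, Liu and Qiao \cite{LLLQ} proved linear convergence of ADMM for the multicomponent logarithmic problem, at a rate that depends on the mesh. For second-order obstacle problems there are multilevel convergence rates \cite{Tai}, and Chen, Peng and Wang \cite{CPW} gave a randomized nearly linear time algorithm for the obstacle problem of a graph Laplacian. These results do not cover \eqref{eq:saddle}. Eliminating $w$ gives the dense Hessian $\epsilon K+\tau^{-1}MK^+M$, which has order $+2$ at high frequencies and order $-2$ at low frequencies. To our knowledge, no nearly linear bound for \eqref{eq:saddle} has been published.

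In this paper we prove such a bound. Let the mesh be shape-regular, with $n$ nodes and $L\approx\log_2(1/h_{\min})$. Assume that $M$ is lumped or that the mesh is quasi-uniform. We count operations in exact arithmetic. In every fixed space dimension the following hold.
\begin{itemize}
\item The energy error of \eqref{eq:saddle} can be reduced by a factor $\delta$ in $O(nL^4\log^2(2/\delta))$ operations. The constant is independent of $\epsilon$, $\tau$, $u^0$ and the active set (Theorem \ref{thm:binary}).
\item For a fixed number of components, with obstacle or logarithmic potential, a time step can be solved to energy error $\delta$ in $O(nL^5\Lambda^3)$ operations. The parameters and the accuracy enter only through the logarithmic quantity $\Lambda$ of \eqref{eq:Lambda}, and the bound is uniform as the temperature tends to zero (Theorem \ref{thm:multi}).
\item After elimination of $w$, every truncated linear system, scalar or vector-valued, has a preconditioner of linear cost with condition number $O(L^4)$ (Theorem \ref{thm:prec}).
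\end{itemize}
No discrete maximum principle, mesh hierarchy or regularity of the free boundary is used.

The starting point is that a box constraint can be handled exactly in a weighted Haar norm, whatever the weights of the levels. Ordinary Haar expansions describe $H^s$ only for $|s|<1/2$ (see \cite{Os}), whereas we need $s=1$ and $s=-1$ together. We therefore let the dyadic cells overlap slightly, and give each node one copy for every chain of cells that contains it. The number of copies stays $O(n)$, averaging over copies preserves the constraints and the mass, and the Haar norm of the copies controls both Sobolev norms up to powers of $L$.

Several ingredients are borrowed. The lifting is a fictitious space in the sense of Nepomnyaschikh \cite{Ne}; see also \cite{Xu}. Averaging over hierarchical partitions is familiar from cycle spinning \cite{CD} and tree embeddings \cite{Ba}, and square roots of a partition of unity from IMS localization \cite{CFKS}. Dynamic programming with piecewise quadratic functions on trees is used, for other energies, in \cite{KPR}. The operation that arises in our recursion is the proximal average \cite{BGLW}. The two decompositions in Section \ref{sec:multi} come from discrete convex analysis \cite{Mu}, and pairwise exchange of components is also the basis of the smoother in \cite{KK}.

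Sections \ref{sec:not} and \ref{sec:ch} fix the notation and the discrete problem. Section \ref{sec:solver} constructs the tree and the nonlinear iteration. Section \ref{sec:prec} treats the linear systems and completes the operation count. Section \ref{sec:multi} treats several components.

\section{Notations}\label{sec:not}
Let $\Omega\subset(0,1)^d$ be a connected Lipschitz polyhedron with a conforming, shape-regular simplicial mesh. As part of shape regularity, simplices with a common vertex have comparable diameters. The nodes are $x_1,\dots,x_n$, the hat functions are $\lambda_i$, and $h_{\min}$ is the smallest diameter of a simplex. Put $m_i=\int_\Omega\lambda_i$ and $D=\operatorname{diag}(m)$. We identify $V=\R^n$ with the finite element space and write
\[
(u,v)=u^TDv,\qquad \|u\|^2=(u,u),\qquad |u|_1^2=u^TKu=\int_\Omega|\nabla u|^2,\qquad \mathring V=\{v:m^Tv=0\}.
\]
The pseudoinverse of $K$ is $K^+$, and $\|r\|_{K^+}^2=r^TK^+r$. For $v\in\mathring V$,
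\[
\|v\|_{-1}=\|Dv\|_{K^+}=\sup\{(v,q):|q|_1\le1\}.
\]
Throughout, either $M=D$, or $M$ is the consistent mass matrix and the mesh is quasi-uniform. In both cases $M\one=m$.

Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\Omega$, on the shape regularity and, if $M\ne D$, on the quasi-uniformity. The algorithms may use such constants. An operation is an arithmetic operation, comparison, square root or integer part on real numbers.

Any two points of $\overline\Omega$ are joined in $\overline\Omega$ by a path whose length is at most $C$ times their distance. Along such a path from $x_i$ to $x_j$, the function $\lambda_i$ falls from $1$ to $0$. By shape regularity,
\begin{equation}\label{eq:diam}
\operatorname{diam}\sigma\le C|x_i-x_j|\qquad\text{for every simplex $\sigma\ni x_i$ and every $j\ne i$.}
\end{equation}
Let $L\ge2$ be the least integer with $2^{1-L}<\min_{i\ne j}|x_i-x_j|_\infty$. By \eqref{eq:diam}, $2^{-L}$ is comparable to $h_{\min}$. In particular $m_i\ge c2^{-dL}$.

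\section{Cahn--Hilliard Problem with Obstacle Potential}\label{sec:ch}
\subsection{The Model}
The equation is the $H^{-1}$ gradient flow of $\int_\Omega\frac\epsilon2|\nabla u|^2+\frac12(1-u^2)$ under the constraint $|u|\le1$:
\[
\partial_tu=\Delta w,\qquad w\in-\epsilon\Delta u-u+\partial I_{[-1,1]}(u),
\]
with homogeneous Neumann conditions for $u$ and $w$.

\subsection{Time and space discretizations}
Linear finite elements and an Euler step that treats the concave term explicitly give \eqref{eq:saddle}, where $\epsilon,\tau>0$ and $u^0\in[-1,1]^n$. Its second row says that $u-u^0\in\mathring V$ and that $w=-\tau^{-1}K^+M(u-u^0)$ up to a constant. This constant is the multiplier of the mass constraint. Hence \eqref{eq:saddle} is the optimality system for minimizing
\begin{equation}\label{eq:J}
J(u)=\frac\epsilon2|u|_1^2-u^TMu^0+\frac1{2\tau}\|M(u-u^0)\|_{K^+}^2
\quad\text{over}\quad\cU=[-1,1]^n\cap(u^0+\mathring V).
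\end{equation}
For $u\in u^0+\mathring V$ and $v\in\mathring V$ we have $J(u+v)=J(u)+(g(u),v)+\frac12\cQ(v)$, where
\[
g(u)=D^{-1}\big(\epsilon Ku-Mu^0+\tau^{-1}MK^+M(u-u^0)\big),\qquad
\cQ(v)=\epsilon|v|_1^2+\tau^{-1}\|Mv\|_{K^+}^2 .
\]
Let $u^*$ be the minimizer. The energy error is $\gap(u)=J(u)-J(u^*)$, and optimality gives
\begin{equation}\label{eq:growth}
\cQ(u-u^*)\le2\gap(u),\qquad u\in\cU .
\end{equation}
If $w$ and $w^*$ are obtained from $u$ and $u^*$ by the second row of \eqref{eq:saddle}, the left side equals $\epsilon|u-u^*|_1^2+\tau|w-w^*|_1^2$.

\begin{lemma}[{\bf Mass lumping}]\label{lem:mass}
For $v\in\mathring V$ we have $c\|v\|_{-1}\le\|Mv\|_{K^+}\le C\|v\|_{-1}$.
\end{lemma}
\begin{proof}
Let $M$ be consistent and the mesh quasi-uniform of size $h$. The matrix $D-M$ is assembled from symmetric element matrices with zero row sums and entries $O(|\sigma|)$. Hence $|q^T(D-M)v|\le Ch|q|_1\|v\|$, that is, $\|(D-M)v\|_{K^+}\le Ch\|v\|$. For $B\in\{D,M\}$ the inverse inequality gives
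\[
c\|v\|^2\le v^TBv\le\|Bv\|_{K^+}|v|_1\le Ch^{-1}\|Bv\|_{K^+}\|v\|.
\]
So $\|(D-M)v\|_{K^+}\le C\|Bv\|_{K^+}$ for both choices of $B$. Now use the triangle inequality.
\end{proof}

\section{Iterative Solver for the Binary Problem}\label{sec:solver}
\subsection{A tree of overlapping cells}
Let $\psi(r)=r^2/(r^2+(1-r)^2)$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Put
\[
\chi(y)=\psi(Ly)-\psi(L(y-1)).
\]
This function is positive exactly on $(0,1+1/L)$, and its integer translates sum to one. Two translates are nonzero if $y\in\mathbb Z+(0,1/L)$, and otherwise only one. On an overlap, the square roots of the two translates are the cosine and sine of $\arctan(r/(1-r))$, where $r=L(y-\lfloor y\rfloor)$. The derivative of this angle in $r$ is at most $2$. Therefore
\begin{equation}\label{eq:lip}
y\mapsto\big(\chi(y-k)^{1/2}\big)_{k\in\mathbb Z}\quad\text{is a $2L$-Lipschitz map into the unit sphere of $\ell^2$.}
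\end{equation}
For $1\le l\le L$ and shifts $\nu_{l,j}\in\{0,\dots,L-1\}$, define a partition of unity on $\R^d$ by
\[
\chi^l_k(x)=\prod_{j=1}^d\chi\big(2^lx^{(j)}-k^{(j)}-\nu_{l,j}/L\big),\qquad k\in\mathbb Z^d .
\]
A \emph{copy} of node $i$ is a tuple $\omega=(i,k_1,\dots,k_L)$ for which
\[
p_\omega=\prod_{l=1}^L\chi^l_{k_l}(x_i)>0 .
\]
We write $i=i(\omega)$ and give $\omega$ the weight $\mu_\omega=m_ip_\omega$. Let $X$ be the set of all copies. A \emph{cell of level $l$} is a nonempty class of copies with the same labels $(k_1,\dots,k_l)$. The cells form a tree, whose root $X$ has level $0$. The total weight of a cell $\alpha$ is $\mu_\alpha$.

\begin{lemma}[{\bf Size of the tree}]\label{lem:size}
The shifts can be chosen so that $|X|\le e^dn$, and the tree can be built in $O(nL^2)$ operations. Every cell has at most $5^d$ children, and the cells of level $L$ are single copies.
\end{lemma}
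\begin{proof}
Choose the $dL$ shifts one at a time. Let $c_i$ be the number of nonzero products at $x_i$ of the one-dimensional factors chosen so far. Initially $c_i=1$. The next factor doubles $c_i$ if $2^lx_i^{(j)}\in\mathbb Z+(\nu/L,(\nu+1)/L)$, and otherwise leaves it unchanged. These sets are disjoint for $\nu=0,\dots,L-1$. So the best $\nu$, found in $O(nL)$ operations, increases $\sum_ic_i$ by a factor of at most $1+1/L$. Thus $|X|\le(1+1/L)^{dL}n\le e^dn$.

The function $\chi^l_k$ is positive on an open cube of side at most $\frac322^{-l}$. Such a cube meets at most $5^d$ cubes of level $l+1$, and $[0,1]^d$ meets at most $5^d$ cubes of level $1$. The copies can therefore be sorted into cells in $O(n)$ operations per level. By the definition of $L$, a cube of level $L$ contains at most one node.
\end{proof}

Fix these shifts. The tree depends only on the mesh. Give $Z=\R^X$ the inner product $(z,z')=\sum_\omega\mu_\omega z_\omega z'_\omega$ and its norm $\|\cdot\|$. Define copying and averaging by
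\[
(Eu)_\omega=u_{i(\omega)},\qquad (Rz)_i=\sum_{i(\omega)=i}p_\omega z_\omega .
\]
The numbers $p_\omega$ of the copies of a node sum to one. Hence
\begin{equation}\label{eq:RE}
RE=Id,\qquad (Eu,z)=(u,Rz),\qquad \|Eu\|=\|u\|,\qquad\|Rz\|\le\|z\|.
\end{equation}
Both maps preserve the mean, and $(Rz)_i$ is a convex combination of the values at the copies of $i$.

Let $Z_l$ be the space of functions that are constant on the cells of level $l$, and let $\Pi_l$ be the orthogonal projection onto it. Put $\Delta_l=\Pi_l-\Pi_{l-1}$ and $\mathring Z=\ker\Pi_0$. The $\Delta_l$ are mutually orthogonal projections, and $\Pi_0+\sum_{l=1}^L\Delta_l=Id$.

\subsection{Choice of norm}
\begin{lemma}[{\bf Direct and inverse estimates}]\label{lem:JB}
For $0\le l\le L$, $u\in V$ and $z\in Z_l$,
\[
\|Eu-\Pi_lEu\|\le C2^{-l}|u|_1,\qquad |Rz|_1\le CL2^l\|z\|.
\]
\end{lemma}
\begin{proof}
For $l=0$ the first estimate is Poincar\'e's inequality and the second is trivial. Let $l\ge1$ and $B_k=\{\chi^l_k>0\}$. For any numbers $c_k$, the function $\omega\mapsto c_{k_l}$ lies in $Z_l$. Summing over the other labels gives
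\[
\|Eu-\Pi_lEu\|^2\le\sum_k\sum_im_i\chi_k^l(x_i)(u_i-c_k)^2\le\sum_k\sum_{x_i\in B_k}m_i(u_i-c_k)^2 .
\]
If $B_k$ contains at most one node, choose $c_k$ so that the inner sum vanishes. Otherwise, by \eqref{eq:diam}, all simplices with a vertex in $B_k$ lie in a concentric cube $B_k'$ of side $C2^{-l}$. Since $\Omega$ is connected and Lipschitz, $u$ has an extension $\tilde u$ with $\|\nabla\tilde u\|_{L^2(\R^d)}\le C|u|_1$. Let $c_k$ be the mean of $\tilde u$ on $B_k'$. Then
\[
\sum_{x_i\in B_k}m_i(u_i-c_k)^2\le C\|\tilde u-c_k\|^2_{L^2(B_k')}\le C4^{-l}\|\nabla\tilde u\|^2_{L^2(B'_k)} .
\]
The cubes $B_k'$ have bounded overlap, so the first estimate follows.

For $\alpha=(k_1,\dots,k_l)$ put $\xi_\alpha(x)=\prod_{j\le l}\chi^j_{k_j}(x)^{1/2}$. The vector $\xi(x)=(\xi_\alpha(x))_\alpha$ is a tensor product of $dl$ unit vectors of the form \eqref{eq:lip}. Changing one factor at a time gives
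\[
\|\xi(x)-\xi(x')\|_{\ell^2}\le\sum_{j=1}^l2dL2^j|x-x'|\le4dL2^l|x-x'| .
\]
Let $z_\alpha$ be the value of $z$ on the cell with labels $\alpha$, or zero if there is no such cell. Put $v=Rz$ and $y=R(z^2)$. Then $v_i=\sum_\alpha\xi_\alpha(x_i)^2z_\alpha$ and $y_i=\sum_\alpha\xi_\alpha(x_i)^2z_\alpha^2$. Factoring the difference of squares and using the Cauchy--Schwarz inequality, we get
\[
|v_i-v_j|\le\|\xi(x_i)-\xi(x_j)\|_{\ell^2}\big(y_i^{1/2}+y_j^{1/2}\big).
\]
So $|\nabla v|^2\le CL^24^l\sum_{x_i\in\sigma}y_i$ on each simplex $\sigma$. Integration gives $|v|_1^2\le CL^24^l\sum_im_iy_i=CL^24^l\|z\|^2$.
\end{proof}

For a constant $C_*\ge1$, define the Haar form
\begin{equation}\label{eq:H}
\cH(z)=\sum_{l=1}^L\gamma_l\|\Delta_lz\|^2,\qquad\gamma_l=C_*L\big(\epsilon L^24^l+\tau^{-1}4^{-l}\big).
\end{equation}

\begin{theorem}[{\bf The Haar form represents the energy}]\label{thm:norm}
There are a constant $C_*$ and a number $\kappa=O(L^4)$ such that, for all $\epsilon>0$ and $0<\tau\le\infty$,
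\begin{equation}\label{eq:equiv}
\cQ(Rz)\le\cH(z)\quad(z\in\mathring Z),\qquad\cH(Ev)\le\kappa\,\cQ(v)\quad(v\in\mathring V).
\end{equation}
The same inequalities hold if $\cQ$ is replaced by any quadratic form between $\cQ$ and $2\cQ$.
\end{theorem}
\begin{proof}
Since $\Delta_l=\Delta_l(Id-\Pi_{l-1})$, Lemma \ref{lem:JB} gives, for all $q\in V$ and $z\in Z$,
\begin{equation}\label{eq:plus}
\|\Delta_lEq\|\le C2^{-l}|q|_1,\qquad|R\Delta_lz|_1\le CL2^l\|\Delta_lz\|.
\end{equation}
By \eqref{eq:RE} we have $(R\Delta_lz,q)=(\Delta_lz,\Delta_lEq)$. For $v\in\mathring V$ we also have
\[
\|\Delta_lEv\|^2=(v,R\Delta_lEv)\le\|v\|_{-1}|R\Delta_lEv|_1 .
\]
Inserting \eqref{eq:plus} in these two relations gives the dual estimates
\begin{equation}\label{eq:minus}
\|R\Delta_lz\|_{-1}\le C2^{-l}\|\Delta_lz\|,\qquad\|\Delta_lEv\|\le CL2^l\|v\|_{-1}.
\end{equation}
Let $z\in\mathring Z$, so that $z=\sum_l\Delta_lz$. By \eqref{eq:plus}, \eqref{eq:minus} and Lemma \ref{lem:mass},
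\[
\cQ(Rz)\le L\sum_l\cQ(R\Delta_lz)\le CL\sum_l\big(\epsilon L^24^l+\tau^{-1}4^{-l}\big)\|\Delta_lz\|^2 .
\]
Fix $C_*$ so that the right side is at most $\frac12\cH(z)$. For the second inequality, use \eqref{eq:plus} on the first term of $\gamma_l$ and \eqref{eq:minus} on the second:
\[
\gamma_l\|\Delta_lEv\|^2\le CL^3\big(\epsilon|v|_1^2+\tau^{-1}\|v\|_{-1}^2\big)\le CL^3\cQ(v).
\]
Now sum over $l$. The last assertion follows from the spare factor $\frac12$.
\end{proof}

\subsection{Exact minimization on the tree}
We call a proper closed convex function $\phi:\R\to\R\cup\{\infty\}$ \emph{piecewise quadratic} if the graph of $\partial\phi$ is a polygonal line. Such a line is nondecreasing in both coordinates and unbounded at both ends. Its vertices are called \emph{breakpoints}. We store them in order, together with the two unbounded pieces.

The next lemma uses no geometry. It applies to any finite set $Y$ with positive weights $\mu_\omega$ and a tree of nested partitions, from $\{Y\}$ down to single points, with depth at most $L$ and at most $5^d$ children per cell. The $\gamma_l$ may be arbitrary positive numbers.

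\begin{lemma}[{\bf Two sweeps solve the tree problem}]\label{lem:tree}
Let $\phi_\omega$, $\omega\in Y$, be piecewise quadratic, with $r$ breakpoints in total. Put
\[
F(x)=\frac1{\mu_Y}\min\Big\{\sum_\omega\mu_\omega\phi_\omega(z_\omega)+\frac12\sum_{l\ge1}\gamma_l\|\Delta_lz\|^2:\ z\text{ has mean }x\Big\}.
\]
Then $F$ is piecewise quadratic with at most $r$ breakpoints. The graph of $\partial F$, and the minimizer $z$ for a given $x\in\dom F$, can be computed in $O((|Y|+r)L)$ operations.
\end{lemma}
\begin{proof}
The function $F$ is convex. For $x\in\dom F$ the minimizer exists and is unique, because the quadratic term is positive definite on functions of mean zero. We have $p\in\partial F(x)$ if and only if some $z$ of mean $x$ is an unconstrained minimizer of the displayed functional minus $p\sum\mu_\omega z_\omega$. This says that $\pi+\sum_l\gamma_l\Delta_lz=p\one$ for some $\pi$ with $\pi_\omega\in\partial\phi_\omega(z_\omega)$. Equivalently, $(z,\pi)$ has mean $(x,p)$ and
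\begin{equation}\label{eq:kkt}
\pi_\omega\in\partial\phi_\omega(z_\omega)\ \text{ for all }\omega,\qquad\Delta_l(\pi+\gamma_lz)=0\ \text{ for all }l\ge1 .
\end{equation}

For a cell $\alpha$ of level $k$, consider the pairs $(z,\pi)$ on $\alpha$ that satisfy \eqref{eq:kkt} on $\alpha$ for all $l>k$. Let $\Gamma_\alpha\subset\R^2$ be the set of their means over $\alpha$. At a leaf this is the graph of $\partial\phi_\omega$, and at the root it is the graph of $\partial F$.

Suppose that $\Gamma_\beta$ is a nondecreasing polygonal line, unbounded at both ends, for each child $\beta$ of $\alpha$. Then $\Gamma_\beta$ meets the line $p+\gamma_{k+1}x=t$ in exactly one point $(x_\beta(t),p_\beta(t))$. Both coordinates are continuous, nondecreasing and piecewise affine in $t$. The condition in \eqref{eq:kkt} for $l=k+1$ says precisely that all children have the same value of $t$. Therefore
\begin{equation}\label{eq:rec}
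\Gamma_\alpha=\Big\{\sum_\beta\frac{\mu_\beta}{\mu_\alpha}\big(x_\beta(t),p_\beta(t)\big):t\in\R\Big\}.
\end{equation}
The point with parameter $t$ again satisfies $p+\gamma_{k+1}x=t$, so $\Gamma_\alpha$ is a line of the same kind. It can have a vertex only at a value of $t$ at which some child has one. We compute it by merging the ordered lists of the children. This costs $O(|Y|+r)$ operations per level.

The set $\dom\partial F$ is a projection of a polygonal line with finitely many pieces, so it is a closed interval. It contains the relative interior of $\dom F$ and hence equals $\dom F$. In particular $F$ is closed. Given $x\in\dom F$, choose $p\in\partial F(x)$ and descend the tree. At a cell of level $k$ with the point $(x,p)$, put $t=p+\gamma_{k+1}x$ and give each child its point $(x_\beta(t),p_\beta(t))$. The values at the leaves satisfy \eqref{eq:kkt}.
\end{proof}

\subsection{The iteration and its rate}
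Let $\mathcal Z=[-1,1]^X\cap(Eu^0+\mathring Z)$. Then $E\,\cU\subset\mathcal Z$ and $R\mathcal Z=\cU$. We apply the accelerated projected gradient method to $J\circ R$ on $\mathcal Z$, in the norm $\cH^{1/2}$.

\begin{alg}[One cycle, from $u\in\cU$ to $u^+\in\cU$]\label{alg:cycle}
Put $z^0=y^1=Eu$, $t_1=1$ and $k=\lceil\sqrt{8\kappa}\,\rceil$. For $j=1,\dots,k$:
\begin{enumerate}
\item Compute $z^j=\argmin_{z\in\mathcal Z}\ \big(Eg(Ry^j),z\big)+\frac12\cH(z-y^j)$.
\item Put $t_{j+1}=\frac12\big(1+\sqrt{1+4t_j^2}\big)$ and $y^{j+1}=z^j+\frac{t_j-1}{t_{j+1}}(z^j-z^{j-1})$.
\end{enumerate}
Return $u^+=Rz^k$.
\end{alg}

\begin{theorem}[{\bf Global convergence rate}]\label{thm:rate}
For every $u\in\cU$ we have $\gap(u^+)\le\frac12\gap(u)$. A cycle has $O(L^2)$ steps. Each step costs $O(nL)$ operations and one application of $K^+$.
\end{theorem}
\begin{proof}
We use the following result of Beck and Teboulle \cite{BT}, in the form \cite[Theorem 10.34]{Be}. Let $f$ be convex with $1$-Lipschitz gradient on a Euclidean space, and let $z^*$ be any minimizer of $f$ over a closed convex set. Then the accelerated projected gradient method with unit step satisfies $f(z^k)-f(z^*)\le2\|z^0-z^*\|^2/(k+1)^2$.

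Take the affine space $Eu^0+\mathring Z$ with the norm $\cH^{1/2}$, and $f=J\circ R$. By the first inequality in \eqref{eq:equiv}, the gradient of $f$ is $1$-Lipschitz. The point $Eu^*$ minimizes $f$ over $\mathcal Z$. The second inequality and \eqref{eq:growth} give
\[
\gap(u^+)\le\frac{2\cH(E(u-u^*))}{(k+1)^2}\le\frac{4\kappa}{(k+1)^2}\gap(u)\le\tfrac12\gap(u).
\]
In the variable $z-y^j$, step 1 is the problem of Lemma \ref{lem:tree} with $x=0$. Each $\phi_\omega$ is a linear function restricted to an interval, so it has two breakpoints. By Lemma \ref{lem:size}, the cost is $O(nL)$.
\end{proof}

\section{Preconditioner for the Linear System}\label{sec:prec}
\subsection{Truncated systems}
Let $T\neq0$ be the diagonal projection onto the inactive nodes, and let $\bar K=K+mm^T$. The Schur--Newton method leads to systems of the form \cite{GK,Ku}
\begin{equation}\label{eq:trunc}
x=Tx,\qquad T(\epsilon\bar Kx+My)=Tb_1,\qquad Mx-\tau Ky=b_2 .
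\end{equation}

\begin{remark}[{\bf Truncation can destroy the inf-sup bound}]
In \cite{Ku} the system is rescaled and modified by a term of rank one, so that its diagonal blocks are $\bar K$ and $-\eta\bar K$ with $\eta=\epsilon\tau$. In the norms given by $\bar K+\eta^{-1/2}M$ and $\eta\bar K+\eta^{1/2}M$, the untruncated inf-sup constant is at least $1/\sqrt2$. This bound is not inherited when the first space is truncated and the norms are kept. Indeed, suppose $TMq=0$ with $q\ne0$, as holds for a hat function whose node and neighbours are all active. The truncated form pairs $(0,q)$ with $(v,r)$ to give $-\eta q^T\bar Kr$. So its inf-sup constant is at most $\eta^{1/4}(q^T\bar Kq/q^TMq)^{1/2}$, which tends to zero with $\eta$.
\end{remark}

We eliminate $y$ instead. The last equation of \eqref{eq:trunc} fixes $m^Tx=\one^Tb_2$ and gives $y=\tau^{-1}K^+(Mx-b_2)$ up to a constant. Subtract from $x$ any truncated vector of the same mass, and test the middle equation with $\hat V=\{v\in\mathring V:Tv=v\}$. The constant and the rank one term drop out, leaving a positive definite problem with the form $\cQ$ on $\hat V$. The constant is recovered from any inactive row.

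We treat a more general truncation. Let $N\ge1$ and let $Y_i\subset\R^N$ be arbitrary subspaces, given by their orthogonal projections. Extend all operators componentwise to $\R^N$-valued functions, and extend all forms by summing over the components. Put
\[
\hat V=\{v\in\mathring V^N:v(x_i)\in Y_i\},\qquad\hat Z=\{z\in\mathring Z^N:z_\omega\in Y_{i(\omega)}\}.
\]
System \eqref{eq:trunc} has $N=1$. For a mixture of $N$ components, $Y_i$ is the tangent space of a face of the Gibbs simplex. Let $\hat A$ be the self-adjoint operator on $\hat V$ with $(\hat Av,v)=\cQ(v)$. For $r\in\hat V$ define
\[
\cP r=Rz,\qquad z=\argmin_{z\in\hat Z}\ \tfrac12\cH(z)-(Er,z).
\]

\begin{theorem}[{\bf Eigenvalue bound for every truncation}]\label{thm:prec}
The operator $\cP$ is self-adjoint and positive definite on $\hat V$, and the eigenvalues of $\cP\hat A$ lie in $[1/\kappa,1]$. Here $\kappa=O(L^4)$ is independent of $\epsilon>0$, $0<\tau\le\infty$, $N$ and the $Y_i$. Once the tree is built, applying $\cP$ costs $O(N^3n)$ operations.
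\end{theorem}
\begin{proof}
We have $R\hat Z\subset\hat V$ and $E\hat V\subset\hat Z$. By \eqref{eq:RE}, $\cP$ is self-adjoint, and
\[
(\cP r,r)=\sup_{0\ne z\in\hat Z}\frac{(r,Rz)^2}{\cH(z)},\qquad(\hat A^{-1}r,r)=\sup_{0\ne v\in\hat V}\frac{(r,v)^2}{\cQ(v)} .
\]
The first inequality in \eqref{eq:equiv} gives $\cP\le\hat A^{-1}$. Taking $z=Ev$ and using the second gives $\cP\ge\kappa^{-1}\hat A^{-1}$.

To compute $z$, use \eqref{eq:kkt} and \eqref{eq:rec} with $x,p,t\in\R^N$. In terms of $t=p+\gamma x$, every $\Gamma_\alpha$ has the form $x=St+b$, with $S$ symmetric and $0\le S\le\gamma^{-1}Id$. At a leaf, $x$ is the projection of $(t+r(x_i))/\gamma$ onto $Y_i$, which has this form. The form is preserved by the average \eqref{eq:rec}. It is also preserved when $\gamma$ is replaced by $\gamma'>0$, since $S$ becomes $S(Id+(\gamma'-\gamma)S)^{-1}$ and the inverted matrix is positive definite. At the root we solve $St+b=0$, which is consistent because the mean constraint has a multiplier, and then we descend. A cell with only one child has the same $\Gamma$ as that child and is skipped. At most $2|X|$ cells remain, and each costs $O(N^3)$ operations.
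\end{proof}

\subsection{Poisson solves and the total cost}
It remains to pay for $K^+$. Apply Theorem \ref{thm:prec} with $N=1$, $Y_i=\R$, $\epsilon=1$ and $\tau=\infty$, so that $\hat A=D^{-1}K$ on $\mathring V$. Let $0<\rho\le1$. A rescaled Chebyshev iteration gives a polynomial $q$ of degree $O(\sqrt\kappa\log(2/\rho))$ with $1\le tq(t)\le1+\rho$ on $[1/\kappa,1]$. Then $G=q(\cP\hat A)\cP D^{-1}$ defines a symmetric form on $\one^\perp$, and there
\begin{equation}\label{eq:G}
K^+\le G\le(1+\rho)K^+ .
\end{equation}
Applying $G$ costs $O(nL^2\log(2/\rho))$ operations. Let $J_\rho$ and $\cQ_\rho$ be $J$ and $\cQ$ with $G$ in place of $K^+$, and let $\gap_\rho$ be the energy error for $J_\rho$. Since $\cQ\le\cQ_\rho\le(1+\rho)\cQ$, the inequalities \eqref{eq:equiv} and Theorem \ref{thm:rate} hold for $J_\rho$.

\begin{lemma}[{\bf Inexact Poisson solves}]\label{lem:inexact}
We have $\gap_\rho(u^0)\le\gap(u^0)$, and $\gap(u)\le\gap_\rho(u)+\rho\gap(u^0)$ for all $u\in\cU$.
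\end{lemma}
\begin{proof}
We have $J\le J_\rho$, with equality at $u^0$. This gives the first claim. Write $J(u^0+v)=J(u^0)+\ell(v)+\frac12\cQ(v)$. We use only that $\ell$ is convex and $\ell(0)=0$. The same identity holds for $J_\rho$ with $\cQ_\rho$. For $v=u^*-u^0$ it gives
\[
J_\rho\Big(u^0+\frac v{1+\rho}\Big)-J(u^0)\le\frac{\ell(v)+\frac12\cQ(v)}{1+\rho}=-\frac{\gap(u^0)}{1+\rho}.
\]
Hence $\min_\cU J_\rho\le J(u^*)+\rho\gap(u^0)$, and the second claim follows.
\end{proof}

\begin{theorem}[{\bf Cost of a binary time step}]\label{thm:binary}
Let the mesh and the mass matrix be as in Section \ref{sec:not}. For all $\epsilon,\tau>0$, $u^0\in[-1,1]^n$ and $0<\delta<1$, a deterministic algorithm computes $u\in\cU$ with
\[
\tfrac12\cQ(u-u^*)\le J(u)-J(u^*)\le\delta\big(J(u^0)-J(u^*)\big)
\]
in $O(nL^4\log^2(2/\delta))$ operations. The constant is independent of $\epsilon$, $\tau$ and $u^0$.
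\end{theorem}
\begin{proof}
Take $\rho=\delta/2$ and apply $\lceil\log_2(2/\delta)\rceil$ cycles of Algorithm \ref{alg:cycle} to $J_\rho$, starting at $u^0$. Theorem \ref{thm:rate}, Lemma \ref{lem:inexact} and \eqref{eq:growth} give the error bound. There are $O(L^2\log(2/\delta))$ steps, each of cost $O(nL^2\log(2/\delta))$. Building the tree costs $O(nL^2)$.
\end{proof}

\section{Multicomponent Systems}\label{sec:multi}
\subsection{The discrete problem}
Fix $N\ge2$. In this section constants may also depend on $N$. Let $\Sigma=\{y\in\R^N:y\ge0,\ \sum_ay_a=1\}$ be the Gibbs simplex. For $u=(u_1,\dots,u_N)\in V^N$ we write $u_{a,i}=u_a(x_i)$. Given $u^0$ with nodal values in $\Sigma$, we now put
\[
\cU=\{u\in u^0+\mathring V^N:u(x_i)\in\Sigma\text{ for all }i\}.
\]
With the mobility matrix $Id-N^{-1}\one\one^T$, a semi-implicit step (compare \cite{GKS,LLLQ}) minimizes over $\cU$ the functional
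\begin{equation}\label{eq:JN}
J(u)=\sum_{a=1}^N\Big(\frac\epsilon2|u_a|_1^2-(f_a,u_a)+\frac1{2\tau}\|M(u_a-u_a^0)\|_{K^+}^2+\sum_im_i\varphi(u_{a,i})\Big).
\end{equation}
The vector $f$ contains the explicit concave part of the potential. We assume that $\varphi:[0,1]\to\R$ is convex, that evaluating it counts as one operation, and that
\[
\|f\|_\infty\le\Theta,\qquad|\varphi(y)-\varphi(y')|\le\Theta|y-y'|^{1/2}.
\]
The obstacle potential is $\varphi=0$. The logarithmic potential $\varphi(y)=\vartheta y\log y$ qualifies for all temperatures $0\le\vartheta\le\Theta$, because $\int_0^1(1+\log y)^2dy=1$. For $0<\delta<1$ put
\begin{equation}\label{eq:Lambda}
\Lambda=L+|\log\epsilon|+|\log\tau|+\log(2+\Theta)+\log(1/\delta).
\end{equation}

\begin{theorem}[{\bf Cost of a multicomponent time step}]\label{thm:multi}
Under these assumptions and those of Section \ref{sec:not}, a deterministic algorithm computes $u\in\cU$ with $J(u)\le\min_\cU J+\delta$ in $O(nL^5\Lambda^3)$ operations. The constant depends on $N$, but not on $\epsilon$, $\tau$, $u^0$, $f$ or $\varphi$.
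\end{theorem}

Lemma \ref{lem:tree} needs scalar unknowns. We reduce to that case in two stages: on the fine levels by exchanging pairs of components, and on the coarse levels by shifting sets of dual variables.

Until the last step of the proof, we replace $K^+$ by the operator $G$ of \eqref{eq:G} and drop the index $\rho$. So $u^*$ and $\gap$ refer to the modified functional, and \eqref{eq:equiv} holds. Let $g(u)$ be the gradient of the part of $J$ that does not contain $\varphi$, given componentwise as in Section \ref{sec:ch} with $Df_a$ as the explicit term. The Poincar\'e and inverse inequalities and $m_i\ge c2^{-dL}$ give the crude bounds
\begin{equation}\label{eq:crude}
\|g(u)\|_\infty\le e^{C\Lambda},\qquad|J(u)-J(u')|\le e^{C\Lambda}\|u-u'\|_\infty^{1/2}\qquad(u,u'\in\cU).
\end{equation}
They are uniform in $\rho\le1$ and hold for the unmodified functional too.

\subsection{Splitting the Haar form}
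The sequence $\gamma_l$ in \eqref{eq:H} is convex, so there is an $s$ with $\gamma_1\ge\dots\ge\gamma_s\le\dots\le\gamma_L$. For $z\in Z$ and $w\in Z_s$ put
\[
\cH_f(z)=\gamma_s\|\Pi_sz\|^2+\sum_{l>s}\gamma_l\|\Delta_lz\|^2,\qquad
\cH_c(z)=\sum_{l=1}^s\gamma_l\|\Delta_lz\|^2,\qquad
\cG(w)=\sum_{l=1}^s\gamma_l^{-1}\|\Delta_lw\|^2 .
\]
On functions of mean zero,
\begin{equation}\label{eq:split}
\max(\cH_f,\cH_c)\le\cH\le\cH_f+\cH_c .
\end{equation}

\begin{lemma}[{\bf Stability under pointwise maps}]\label{lem:contr}
Let $\Psi$ be a real $\lambda$-Lipschitz function on a subspace of $\R^N$, with $\Psi(0)=0$. If $z\in Z^N$ and $w\in Z_s^N$ take values in that subspace, then $\cH_f(\Psi(z))\le\lambda^2\cH_f(z)$ and $\cG(\Psi(w))\le\lambda^2\cG(w)$.
\end{lemma}
\begin{proof}
Put $\gamma_0^{-1}=0$. Summation by parts gives
\[
\cH_f(z)=\gamma_s\|z\|^2+\sum_{l=s}^{L-1}(\gamma_{l+1}-\gamma_l)\|z-\Pi_lz\|^2,\qquad
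\cG(w)=\sum_{l=0}^{s-1}(\gamma_{l+1}^{-1}-\gamma_l^{-1})\|w-\Pi_lw\|^2 .
\]
All coefficients are nonnegative. We have $\|\Psi(z)\|\le\lambda\|z\|$. Since $\Psi(\Pi_lz)\in Z_l$, we also have $\|\Psi(z)-\Pi_l\Psi(z)\|\le\|\Psi(z)-\Psi(\Pi_lz)\|\le\lambda\|z-\Pi_lz\|$.
\end{proof}

We will twice use the following fact. If $\phi$ is convex, $\phi(0)=0$, $0\le\theta\le1$, and the numbers $y_k$ all have the same sign, then
\begin{equation}\label{eq:super}
\sum_k\phi(\theta y_k)\le\theta\,\phi\Big(\sum_ky_k\Big).
\end{equation}
Indeed, $\phi(\theta y_k)\le(\theta y_k/y)\phi(y)$ when $y=\sum_ky_k\ne0$.

\subsection{The outer step: exchange of pairs}
Fix $u\in\cU$ and put $g=g(u)$. For each of the $P=N(N-1)$ ordered pairs $a\ne b$, and for $0\le y\le u_{a,i}$, let
\[
\phi_{ab,i}(y)=(g_{b,i}-g_{a,i})y+\varphi(u_{a,i}-y)-\varphi(u_{a,i})+\varphi(u_{b,i}+y)-\varphi(u_{b,i}).
\]
This is the local cost of turning an amount $y$ of component $a$ into component $b$. Let $\tilde\phi_{ab,i}$ be its piecewise linear interpolant at $0$ and at the points $2^{-k}u_{a,i}$, $0\le k\le k_0$, extended by $+\infty$ outside $[0,u_{a,i}]$. Dropping indices, we claim that
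\begin{equation}\label{eq:interp}
\phi(y)\le\tilde\phi(y),\qquad\tilde\phi(y/2)\le\tfrac12\phi(y)+\zeta,\qquad\text{where }\zeta=e^{C\Lambda}2^{-k_0/2}.
\end{equation}
The first inequality is convexity. If $y\le2^{-k_0}u_{a,i}$, the second follows from $|\phi(y')|\le e^{C\Lambda}\sqrt{y'}$. Otherwise there is an interpolation point $y'\in[y/2,y]$, and $\tilde\phi(y/2)\le\frac{y}{2y'}\phi(y')\le\frac12\phi(y)$.

Let $t=(t_{ab})\in Z^P$ range over the box $0\le t_{ab}\le Eu_a$. With the unit vectors $e_a$ of $\R^N$, define
\[
\net t=\sum_{a\ne b}t_{ab}(e_b-e_a),\qquad u[t]=u+\frac1PR\net t,\qquad
\Phi(t)=\sum_{a\ne b}\sum_\omega\mu_\omega\tilde\phi_{ab,i(\omega)}(t_{ab,\omega}).
\]
The value of $u[t]$ at $x_i$ is a convex combination, with weights $p_\omega/P$, of the points $u(x_i)+t_{ab,\omega}(e_b-e_a)\in\Sigma$. So it lies in $\Sigma$. Let $t^*$ minimize, over the box,
\[
\cM(t)=\Phi(t)+\sum_{a\ne b}\cH_f(t_{ab})+\tfrac12\cH_c(\net t)\qquad\text{subject to }\Pi_0\net t=0 .
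\]

\begin{lemma}[{\bf Descent of the outer step}]\label{lem:outer}
We have $u[t^*]\in\cU$ and $\gap(u[t^*])\le(1-c/\kappa)\gap(u)+\zeta$.
\end{lemma}
\begin{proof}
Let $t$ be feasible. Then $u[t]$ has the correct masses, so it lies in $\cU$. By \eqref{eq:equiv} and \eqref{eq:split},
\[
\cQ(R\net t)\le\cH_f(\net t)+\cH_c(\net t)\le2P\sum_{a\ne b}\cH_f(t_{ab})+\cH_c(\net t).
\]
Jensen's inequality for the convex combination above, and $\phi\le\tilde\phi$, now give
\begin{equation}\label{eq:major}
J(u[t])-J(u)\le\frac1P\Phi(t)+\frac1{2P^2}\cQ(R\net t)\le\frac1P\cM(t).
\end{equation}

To bound $\cM(t^*)$, let $y^\pm$ denote positive and negative parts. On the hyperplane $\sum_ay_a=0$ define
\[
\Psi_{ab}(y)=\frac{y_a^-\,y_b^+}{\sum_cy_c^+},\qquad\Psi_{ab}(0)=0 .
\]
The denominator also equals $\sum_cy_c^-$, so it dominates both factors of the numerator. Hence $\Psi_{ab}$ is $(2+\sqrt N)$-Lipschitz. Moreover $\sum_b\Psi_{ab}(y)=y_a^-$ and $\sum_a\Psi_{ab}(y)=y_b^+$.

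Put $v=u^*-u$ and $t_{ab}=\theta\Psi_{ab}(Ev)$, where $0<\theta\le\frac12$. Since $v_a^-\le u_a$ and $\net t=\theta Ev$, this $t$ is feasible. Apply \eqref{eq:super} to the losses and to the gains of each component. This gives
\[
\sum_im_i\sum_{a\ne b}\phi_{ab,i}\big(\Psi_{ab}(v(x_i))\big)\le(g,v)+\sum_{a,i}m_i\big(\varphi(u^*_{a,i})-\varphi(u_{a,i})\big)=-\gap(u)-\tfrac12\cQ(v).
\]
By convexity and \eqref{eq:interp}, $\tilde\phi(\theta y)\le2\theta\tilde\phi(y/2)\le\theta\phi(y)+\zeta$. By Lemma \ref{lem:contr}, \eqref{eq:split} and \eqref{eq:equiv}, the quadratic terms of $\cM(t)$ are at most $C\theta^2\cH(Ev)\le C\theta^2\kappa\cQ(v)$. Since $|\Omega|\le1$,
\[
\cM(t^*)\le-\theta\gap(u)-\tfrac\theta2\cQ(v)+C\theta^2\kappa\cQ(v)+P\zeta .
\]
Take $\theta=c/\kappa$, so small that the terms in $\cQ(v)$ have a nonpositive sum, and use \eqref{eq:major}.
\end{proof}

\subsection{The inner iteration: shifts of dual variables}
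\begin{lemma}[{\bf Solving the exchange problem}]\label{lem:inner}
For $k_0,k_1\ge1$, a point $t$ of the box with $\|t-t^*\|\le e^{C\Lambda-ck_1}$ can be computed from $u$ and $g$ in $O(nLk_0k_1)$ operations.
\end{lemma}
\begin{proof}
\emph{The dual problem.} For $w\in Z_s^N$ and $t$ in the box, put
\[
\mathcal L(t,w)=\Phi(t)+\sum_{a\ne b}\cH_f(t_{ab})+(w,\net t)-\tfrac12\cG(w),\qquad\cD(w)=-\min_t\mathcal L(t,w).
\]
The supremum of $\mathcal L$ over $w$ is $\cM(t)$ if $\Pi_0\net t=0$, and $+\infty$ otherwise. The box is compact, so the minimax theorem gives $\inf\cD=-\cM(t^*)$. Taking $t=0$ shows $\cD\ge0$, and \eqref{eq:crude} gives $\cD(0)\le e^{C\Lambda}$.

The minimization over $t$ decouples over the pairs $(a,b)$ and the cells $\beta$ of level $s$. Let $F_{ab,\beta}$ be the function of Lemma \ref{lem:tree} for the subtree below $\beta$, with the leaf functions $\tilde\phi_{ab,i(\omega)}$ and the level weights $2\gamma_l$. Put $W_{ab,\beta}(x)=F_{ab,\beta}(x)+\gamma_sx^2$. With a star denoting the convex conjugate,
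\begin{equation}\label{eq:dual}
\cD(w)=\sum_\beta\mu_\beta\sum_{a\ne b}W^*_{ab,\beta}\big(w_a(\beta)-w_b(\beta)\big)+\tfrac12\cG(w).
\end{equation}
Each $W^*_{ab,\beta}$ is finite and differentiable, and the graph of its derivative is the reflected graph of $\partial W_{ab,\beta}$. These graphs have $O(nk_0)$ breakpoints in total and are computed in $O(nLk_0)$ operations. The minimizer $t(w)$ of $\mathcal L(\cdot,w)$ is obtained at the same cost from Lemma \ref{lem:tree}, since the mean of $t_{ab}(w)$ on $\beta$ is $(W_{ab,\beta}^*)'(w_a(\beta)-w_b(\beta))$.

\emph{The iteration.} For each nonempty $S\subset\{1,\dots,N\}$, let $r_S\in Z_s$ minimize $r\mapsto\cD(w+r\one_S)$, where $\one_S$ is the indicator vector of $S$. By \eqref{eq:dual}, this is a scalar problem on the tree cut off at level $s$, with level weights $|S|/\gamma_l$ and piecewise quadratic leaf functions. The mean of $r$ is free. The function $F$ that Lemma \ref{lem:tree} gives for this problem is piecewise quadratic and bounded below. So it has a minimum point, which we read from the graph of $\partial F$. Thus $r_S$ costs $O(nLk_0)$ operations. Put
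\[
w^+=w+2^{-N}\sum_Sr_S\one_S .
\]
We claim that
\begin{equation}\label{eq:innerrate}
\cD(w^+)-\inf\cD\le\Big(1-\frac1{N4^N}\Big)\big(\cD(w)-\inf\cD\big).
\end{equation}

For $y\in\R^N$, put $\Xi_S(y)=(\min_{a\in S}y_a-\max_{b\notin S}y_b)^+$ if $S$ is a proper subset, and $\Xi_S(y)=\min_ay_a$ if $S$ is the full set. These functions are $\sqrt2$-Lipschitz. Sorting the entries of $y$ shows that $y=\sum_S\Xi_S(y)\one_S$. For fixed $a$ and $b$, the numbers $\Xi_S(y)(\one_S(a)-\one_S(b))$ all have the same sign, and their sum is $y_a-y_b$.

Let $v\in Z_s^N$ and $\theta=1/(N2^N)$. By Lemma \ref{lem:contr},
\[
\sum_S\cG\big(\theta\,\Xi_S(v)\one_S\big)\le2\theta^2\sum_S|S|\,\cG(v)=\theta\,\cG(v).
\]
Apply \eqref{eq:super} to the increments of each $W^*_{ab,\beta}$, and expand the quadratic term of \eqref{eq:dual}. This gives
\[
\sum_S\big[\cD(w+\theta\,\Xi_S(v)\one_S)-\cD(w)\big]\le\theta\big[\cD(w+v)-\cD(w)\big].
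\]
By convexity and the minimality of the $r_S$, the difference $\cD(w^+)-\cD(w)$ is at most $2^{-N}$ times the left side. Taking the infimum over $v$ proves \eqref{eq:innerrate}.

\emph{Recovery of $t$.} Perform $k_1$ steps from $w=0$ and return $t(w)$. The function $\mathcal L(\cdot,w)-\gamma_s\|\cdot\|^2$ is convex, so
\[
\gamma_s\|t^*-t(w)\|^2\le\mathcal L(t^*,w)-\mathcal L(t(w),w)\le\cM(t^*)+\cD(w)=\cD(w)-\inf\cD .
\]
The result follows from \eqref{eq:innerrate} and $\gamma_s\ge\epsilon\ge e^{-\Lambda}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}
Given $u\in\cU$, take $t$ from Lemma \ref{lem:inner} and put $\tilde u=u[t]$. Its nodal values lie in $\Sigma$. By \eqref{eq:RE} and $m_i\ge c2^{-dL}$,
\[
\|\tilde u-u[t^*]\|_\infty\le e^{C\Lambda-ck_1}.
\]
The mass defects $d_a=m^T(\tilde u_a-u^0_a)$ obey the same bound, and they sum to zero.

We remove the defects as follows. From each component with $d_a>0$, subtract $(d_a/m^T\tilde u_a)\tilde u_a$. The factor is at most one, because $m^Tu_a^0\ge0$. At each node, share the total removed among the components with $d_b<0$, in proportion to $|d_b|$. The result $u^+$ lies in $\cU$, and no value at node $i$ has changed by more than $\sum_a|d_a|/m_i$. So $\|u^+-u[t^*]\|_\infty\le e^{C\Lambda-ck_1}$ as well. By \eqref{eq:crude} and Lemma \ref{lem:outer}, for some constant $c_1>0$,
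\[
\gap(u^+)\le(1-c_1/\kappa)\gap(u)+e^{C\Lambda}\big(2^{-k_0/2}+e^{-ck_1}\big).
\]
The constants do not depend on $k_0$, $k_1$ or $\rho$. Choose $k_0,k_1=O(\Lambda)$ so that the last term is at most $c_1\delta/(4\kappa)$. Since $\gap(u^0)\le e^{C\Lambda}$, after $O(\kappa\Lambda)$ outer steps from $u^0$ the energy error of the modified functional is at most $\delta/2$.

The proof of Lemma \ref{lem:inexact} applies unchanged to \eqref{eq:JN}. With $\rho=e^{-C\Lambda}$ for a large enough $C$, it shows that the true energy error is at most $\delta$. An outer step costs $O(nL^2\Lambda)$ operations for the gradient and $O(nL\Lambda^2)$ for Lemma \ref{lem:inner}. Since $L\le\Lambda$ and $\kappa=O(L^4)$, the total is $O(nL^5\Lambda^3)$. \qed

\section{Conclusion}
For constant mobility, and for the meshes and mass matrices of Section \ref{sec:not} with $h_{\min}\ge n^{-O(1)}$, a complete semi-implicit Cahn--Hilliard step with obstacle potential can be solved in nearly linear time, whatever its active set. This holds in every fixed dimension. It extends to any fixed number of components and to the logarithmic potential, at the price of a polylogarithmic dependence on the parameters.

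These are worst-case bounds in exact arithmetic. We have not optimized the powers of $L$, studied rounding errors or run numerical experiments. The constant in Theorem \ref{thm:multi} grows exponentially with the number of components. Degenerate mobilities are not covered, because the estimates \eqref{eq:minus} use that the two parts of the energy are dual norms.

\end{document}
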